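# Continuous Upper Confidence Trees on Semialgebraic Problems – Polynomial Rates at Finite Horizon without a Regularity Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for tree search with sampled actions rest on a hypothesis about the unknown optimal values: a sampled action must be $\Delta$-optimal with probability polynomial in $\Delta$. We prove that, with finite horizon and bounded rewards, a state-dependent form of this hypothesis is automatic when the sampler, the simulator and the reward are semialgebraic or globally subanalytic functions of their arguments and random seeds. No continuity or convexity is required. On all these problems, Polynomial Upper Confidence Trees converge at the root at a polynomial rate, with coefficients depending only on the horizon. The benchmark is the best value attainable with sampled actions, and some sampler of the same class always makes it the unrestricted optimum. For piecewise affine problems, the regularity exponent is at most the length of the action seed, at every horizon. For semialgebraic problems of bounded degree and dimension, its worst case is doubly exponential in the horizon. Polynomial rates can fail if the unrestricted logarithm or an infinite horizon is allowed.

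**Keywords:** Upper Confidence Trees, Progressive Widening, Łojasiewicz Inequality, O-minimal Structure, Unit Commitment

## 1 State of the Art and Outline

Upper Confidence Trees [15] extend to infinite state and action spaces through double progressive widening [7]. Auger, Couëtoux and Teytaud [2] analysed this approach for their algorithm PUCT, which needs only a simulator and an action sampler. Their motivation was unit commitment, where actions mix discrete and continuous components, feasible sets are non convex, and costs are discontinuous.

Their analysis assumes constants $\theta>0$ and $p$ such that, at every state $z$ and for every $\Delta>0$, a sampled action $a$ satisfies

$$\mathbb P\big(V^*(z,a)\ge V^*(z)-\Delta\big)\ \ge\ \min(1,\theta\Delta^p). \tag{1}$$

This is the reservoir condition of infinitely many-armed bandits (see [5]), imposed throughout the tree. It concerns the function $V^*$ that the algorithm is meant to compute, so a user can rarely check it.

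Later rates also depend on regularity assumptions. Condition (1) is reused in [21]. The planners of [18, 8] use a known partition of the action space and smoothness assumptions. The sampled-action bounds of [17] assume Hölder continuous optimal values and a small-ball condition on the sampler. Such continuity can be derived from Lipschitz dynamics and Hölder rewards [14, 22], but start-up costs and minimal outputs fall outside those assumptions.

Nonconvex optimization met a similar difficulty. Its convergence proofs need a Łojasiewicz-type inequality, and they apply widely because this inequality holds for all semialgebraic data [1]. Definability arguments also apply to stochastic games with finitely many states [4]. Continuous noise is an obstacle, because integration does not preserve semialgebraicity. Integrals of subanalytic functions are understood [6], but dynamic programming alternates integrals with maxima. Section 8 gives a semialgebraic problem of horizon two in which a Bellman value equals $\frac12+\frac t8e^{-2/t}$, a function outside every class covered by the classical power-law inequalities.

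We prove a Łojasiewicz-type inequality for Bellman values nonetheless. To our knowledge, it gives the first polynomial rate for planning in general discontinuous semialgebraic problems with continuous noise. The proof studies a relation expressing that one node can imitate another. This relation remains semialgebraic even when the values do not. It is related to approximate simulation and bisimulation [10, 13], and to first-order approximations of volume [16].

Sections 2 and 3 give the setting and the algorithm, and Section 4 states the results. The positive results are proved in Sections 5, 6 and 7. Section 8 establishes their limits, and Section 9 lists open questions.

## 2 Specification of the Tame Markov Decision Tree Setting

The horizon is $H$. A *decision node* is a state $z$ together with its depth. A *random node* is a pair $(z,a)$, where $a$ belongs to a nonempty feasible set $A(z)$. States and actions are real vectors. A state may contain the whole history, so temporal dependence is allowed. The root is $z_0$. The problem is given by the following Borel maps, which may vary with the depth.

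- The **sampler** returns $a=g(z,u)\in A(z)$, where the seed $u$ is uniform on $(0,1)^k$, $k\ge1$.
- The **transition** returns $z'=f(z,a,\xi)$. The seed $\xi\in(0,1)^{k'}$ has a density bounded by $B$ that depends only on the depth.
- A leaf $z$, at depth $H$, has **reward** $F(\varphi(z))$. The *feature map* $\varphi$ takes values in a unit cube, and $F$ is any $[0,1]$-valued function that is $\Lambda$-Lipschitz for the sup norm. One may simply take $\varphi$ to be the reward.

All seeds are independent. The algorithm does not know these maps and does not choose the seeds.

**Values.** The optimal value $V^*$ equals the reward at leaves, and elsewhere

$$V^*(z,a)=\mathbb E_\xi\,V^*(f(z,a,\xi)),\qquad V^*(z)=\operatorname*{ess\,sup}_u V^*(z,g(z,u)).$$

No planner that plays sampled actions can earn more than $V^*$. Replacing the essential supremum by the supremum over $A(z)$ defines the usual, universally measurable, unrestricted value $W$. If (1) holds for $W$, as assumed in [2], then $V^*=W$.

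**Definition 1 (Quantile values).** For $\beta\in(0,1]$, define $V^\beta$ as above at leaves and random nodes, and at decision nodes by

$$V^\beta(z)=\max\big\{v:\ \mathbb P_u\big(V^\beta(z,g(z,u))\ge v\big)\ge\beta\big\}.$$

We have $0\le V^\beta\le V^*\le1$, and $V^\beta$ is nonincreasing in $\beta$.

**Tameness.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and *semilinear* if these inequalities are affine. An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^n$, called *definable*, with the following properties. It contains the semialgebraic sets. It is closed under products, Boolean operations and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

A map is definable if its graph is. The structure is *polynomially bounded* if every definable real function of one variable grows at most polynomially at infinity. The semialgebraic sets form such a structure. So do the globally subanalytic sets, which also allow analytic functions restricted to compact boxes [12].

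**Definition 2 (Tame problem).** A problem is *tame* if its sets of nodes and the maps $g,f,\varphi$ are definable in one polynomially bounded o-minimal structure. It is *semialgebraic*, or *piecewise affine*, if these sets and graphs are semialgebraic, or semilinear, respectively.

Any program of bounded length that uses arithmetic, comparisons and exact solutions of bounded mixed-integer polynomial programs, with semialgebraic tie-breaking, is semialgebraic. Gaussian transition noise is allowed in semialgebraic problems: it is the image of a seed with bounded density under $\xi\mapsto(2\xi-1)/(\xi(1-\xi))$.

We use the following published facts.

- **(F1)** Definable sets are Borel, and first-order formulas built from them define definable sets. In a definable family of subsets of $\mathbb R$, the number of connected components is bounded [11].
- **(F2)** If $b(z,\delta)>0$ is definable in a polynomially bounded structure, there is one exponent $q$ such that, for each $z$, we have $b(z,\delta)\ge c(z)\delta^q$ for some $c(z)>0$ and all sufficiently small $\delta>0$ (piecewise uniform asymptotics [12]).
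- **(F3)** Eliminating one real quantifier from a formula whose polynomials have degree at most $D\ge2$ produces polynomials of degree at most $D^{c_0}$, for an absolute constant $c_0$ [3, Chapter 14]. Affine formulas remain affine, by Fourier–Motzkin elimination.
- **(F4)** An o-minimal structure that is not polynomially bounded defines the exponential function [19].

## 3 Specification of the Algorithm

We use the PUCT algorithm of [2] with different coefficients, which are the same at all depths. Put $s=1/(24H)$.

> **PUCT.** Run $n$ episodes from the root to a leaf. On the $t$-th visit to a non-leaf node:
>
> 1. If $\lfloor t^s\rfloor>\lfloor(t-1)^s\rfloor$, create a child with the sampler or the transition, and move to it.
> 2. Otherwise, at a random node, move to a least visited child.
> 3. Otherwise, at a decision node, move to a child $i$ maximizing
> $$\hat V_\ell(i)+\sqrt{t^{1-4s}/\ell},$$
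> where $\ell$ is the number of previous visits to $i$.
>
> Recommend the most visited root action $a_n$.

Here $\hat V_\ell(v)$ is the average reward of the first $\ell$ episodes through $v$. Ties are broken by order of creation. Children with equal labels are kept distinct.

## 4 Main Results

**Theorem 1 (Regularity is automatic).** *For every tame problem there is $p\ge1$ such that each decision node $z$ has a finite constant $C(z)>0$ with*

$$V^*(z)-V^\beta(z)\le C(z)\,\beta^{1/p}\qquad\text{for all }\beta\in(0,1]. \tag{2}$$

*One can take:*

1. *$p=k$ for piecewise affine problems, at every horizon;*
2. *$p=D^{2^{O(mH)}}$ for semialgebraic problems described by polynomials of degree at most $D\ge2$, when states, actions, seeds and features have dimension at most $m$.*

Since $V^\beta\le V^*$, inequality (2) gives (1) at $z$ with $\theta=C(z)^{-p}$. The dependence on $z$ cannot be removed (Section 8.1).

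Inequality (2) also controls whole policies. Condition the sampler at each node $z$ on the event $V^\beta(z,a)\ge V^\beta(z)$. The resulting policy earns at least $V^\beta$. So some policy that is $\epsilon$-optimal from the root has density $O(\epsilon^{-p})$ with respect to the sampler, uniformly over all nodes.

Following [2], an event is *exponentially sure* (e.s.) in $n$ if its failure probability is at most $C\exp(-hn^\eta)$ for some positive constants $C,h,\eta$.

**Theorem 2 (PUCT attains the quantile values).** *Consider any problem of Section 2, tame or not, and let $\beta=n^{-1/(144H)}$. Exponentially surely in $n$,*

$$V^\beta(z_0)-C\beta\le\hat V_n(z_0)\le V^*(z_0)+C\beta,\qquad V^*(z_0,a_n)\ge V^\beta(z_0)-C\beta.$$

*All constants depend only on $H$.*

These two theorems immediately give the convergence rate.

**Corollary 1.** *On every tame problem, with $p$ as in Theorem 1, both $|\hat V_n(z_0)-V^*(z_0)|$ and $V^*(z_0)-V^*(z_0,a_n)$ are*

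$$O\big(n^{-1/(144\,pH)}\big)\quad\text{e.s. in }n.$$

*The implied constant depends on the problem. The algorithm depends only on $H$.*

**Theorem 3 (A suitable sampler exists).** *Suppose that the sets of nodes, $f$ and $\varphi$ are definable in a polynomially bounded o-minimal structure. There is a sampler, definable in the same structure, for which $V^*=W$ at every node.*

**Theorem 4 (Limits).** *Consider planners that recommend one of at most $n$ actions sampled at the root. In each case below there is a problem on which every such planner suffers the stated loss with probability at least $1/2$, for all large $n$.*

1. *Semialgebraic problems of any given horizon $H$, with $D=2$ and $m=3$: loss at least $(2n)^{-1/q}$, where $q=2^{2^{H-1}}$.*
2. *Problems of horizon one in any o-minimal structure that is not polynomially bounded: loss $\Omega(1/\log n)$.*
3. *Semialgebraic discounted problems with infinite horizon: loss $\Omega(1/\log n)$.*

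Thus, for fixed $D\ge2$ and $m\ge3$, the worst exponent in (2) is $2^{2^{\Theta(H)}}$. Moreover, an o-minimal structure gives polynomial rates on all its finite-horizon problems if and only if it is polynomially bounded.

**Application to unit commitment.** Consider a model with linear stock dynamics, bounded outputs and on/off thresholds, whose inflows and demands are piecewise affine functions of present and past seeds. Let the sampler solve a perturbed linear program, as suggested in [2], break ties lexicographically, and round by thresholds. Assume that this program has a fixed matrix and a nonempty bounded feasible set, with objective and right-hand side affine in the state and the seed. Complementary slackness shows that the sampler is piecewise affine. After normalization, start-up costs, quadratic running costs and shortage penalties are Lipschitz functions of outputs and indicators, which we take as features. Corollary 1 then gives the rate $n^{-1/(144\,kH)}$, with no assumption on the Bellman values.

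**Remark.** The exponent $1/(10H)$ stated in [2] does not involve $p$, and cannot hold for all $p$. With $H=1$ and reward $1-u^{1/p}$, condition (1) holds, yet the best of $n$ samples loses order $n^{-1/p}$. We therefore prove Theorem 2 from scratch. Under (1), backward induction gives $V^*-V^\beta\le H(\beta/\theta)^{1/p}$, so the rate of Corollary 1 also holds under the hypothesis of [2].

## 5 From Optimal Values to Quantile Values

We define a relation with two parameters, an error $\delta$ and a length $\lambda$. We show that it compares $V^*$ with a quantile value, and that for each $\delta$ some positive $\lambda$ works. Definability then forces a polynomial dependence of $\lambda$ on $\delta$.

### 5.1 The Imitation Relation

Reveal the seeds one coordinate at a time. Each time step becomes $k$ *action layers* followed by $k'$ *noise layers*. A *position* is a node together with the revealed part of its seed.

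For a position $x$ and $t\in(0,1)$, write $xt$ for the next position. When the seed is complete, $xt$ is the node produced by $g$ or $f$. The map $(x,t)\mapsto xt$ is definable.

**Definition 3 (Imitation).** Fix $\delta,\lambda\in(0,1]$. For positions in the same layer, define $x\sqsubseteq y$, read "$y$ imitates $x$", backwards from the leaves.

- *Leaves:* $\|\varphi(x)-\varphi(y)\|_\infty\le\delta$.
- *Noise layers:* the set $\{t:\ xt\not\sqsubseteq yt\}$ contains no open interval of length $\delta$.
- *Action layers:* for all but finitely many $t$, there is an open interval $J\subseteq(0,1)$ of length $\lambda$ such that $xt\sqsubseteq yt'$ for every $t'\in J$.

A definable subset of the line is finite exactly when it contains no interval. Each clause is therefore first-order, and by induction the relation is definable *jointly* in $(x,y,\delta,\lambda)$. It is preserved when $\delta$ increases or $\lambda$ decreases.

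### 5.2 Imitation Nearly Preserves Values

**Lemma 1.** *There is a constant $K$ such that, for all $\delta,\lambda$ and all nodes $x\sqsubseteq y$,*

$$V^*(x)\le V^{\lambda^k}(y)+K\delta.$$

*Proof.* Put $\beta=\lambda^k$. At leaves the error is at most $\Lambda\delta$. Suppose that the inequality holds with error $\epsilon$ for related nodes one level below $x$ and $y$.

Let $x,y$ be random nodes. By (F1), the exceptional sets in the noise clause have at most $M$ components, where $M$ does not depend on $x,y,\delta,\lambda$. Whenever that clause holds, the exceptional set has measure at most $M\delta$. Summing over the first coordinate at which imitation fails gives

$$\mathbb P_\xi\big(f(x,\xi)\not\sqsubseteq f(y,\xi)\big)\le Bk'M\delta.$$

The seed has the same law at both nodes, and values lie in $[0,1]$. Hence $V^*(x)\le V^\beta(y)+\epsilon+Bk'M\delta$.

Now consider related positions $x,y$ with $j$ action coordinates left. We claim that, for almost every $u\in(0,1)^j$,

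$$\operatorname{Leb}\{u'\in(0,1)^j:\ xu\sqsubseteq yu'\}\ge\lambda^j. \tag{3}$$

This is trivial for $j=0$. For $j\ge1$, fix a non-exceptional first coordinate $t$ and its interval $J$. For each $t'\in J$, the claim for $j-1$ applies to $xt\sqsubseteq yt'$. By Fubini's theorem, for almost every $(u_2,\dots,u_j)$ its conclusion holds for almost every $t'\in J$. Integrating over $J$ proves (3).

Apply (3) at decision nodes, where $j=k$. For almost every $u$, we have $V^\beta(yu')\ge V^*(xu)-\epsilon$ on a set of seeds $u'$ of measure at least $\beta$. Thus $V^\beta(y)\ge V^*(xu)-\epsilon$. Taking the essential supremum over $u$ gives $V^*(x)\le V^\beta(y)+\epsilon$.

The lemma follows with $K=\Lambda+HBk'M$. □

### 5.3 Every Node Imitates Itself

This is not immediate, because each near-optimal action must be replaced by a whole interval of actions. Near-optimal actions may also lead to nodes whose own good intervals are arbitrarily short.

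**Lemma 2.** *For every position $y$ and every $\delta\in(0,1]$, there is $\lambda>0$ such that $y\sqsubseteq y$.*

*Proof.* Fix $\delta$.

**First step: finite colourings.** Working backwards, we colour each layer with finitely many colours, so that every colour class is definable.

At the leaves, partition the feature cube into finitely many boxes of diameter at most $\delta$. Colour a leaf by the box containing its features.

In an action layer, colour $x$ by the set of colours that $t\mapsto xt$ takes on infinite sets.

In a noise layer, (F1) gives a bound $M'\ge1$, uniform in $x$, on the number of points at which the colour of $xt$ is not locally constant in $t$. Cut $(0,1)$ into $\lceil2M'/\delta\rceil$ equal open cells. The colour of $x$ records, for each cell, the colour of $xt$ if it is constant there, and the symbol "mixed" otherwise. At most $M'$ cells are mixed. So if $x$ and $y$ have the same colour, then

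$$xt\text{ and }yt\text{ have the same colour for all }t\text{ outside a set of measure at most }\delta/2. \tag{4}$$

**Second step: universal positions.** Call $y$ *$\lambda$-universal* if it imitates every position of its own colour, with parameters $\delta,\lambda$. This property is definable and is preserved when $\lambda$ decreases. We show by backward induction that every position is $\lambda$-universal for some $\lambda>0$, which proves the lemma. Leaves are $1$-universal.

Let $y$ be in a noise layer. By induction, the sets $\{t:\ yt\text{ is not }1/j\text{-universal}\}$ decrease to the empty set as $j\to\infty$. Choose $j$ for which the measure is less than $\delta/2$, and put $\lambda=1/j$. For every $x$ of the same colour as $y$, (4) shows that $\{t:\ xt\not\sqsubseteq yt\}$ has measure less than $\delta$. Hence $x\sqsubseteq y$.

Let $y$ be in an action layer, and let $\kappa$ be one of the colours recorded by $y$. The definable sets

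$$\{t':\ yt'\text{ has colour }\kappa\text{ and is }1/j\text{-universal}\}$$

increase with $j$ to a set containing an interval. One of them, with index $j_\kappa$, is infinite, and so contains an open interval $J_\kappa$. There are finitely many $\kappa$, so we can choose $\lambda>0$ below all the numbers $1/j_\kappa$ and $|J_\kappa|$.

If $x$ has the same colour as $y$, then for all but finitely many $t$ the position $xt$ has one of these colours $\kappa$. It is imitated by $yt'$ for every $t'\in J_\kappa$. Hence $x\sqsubseteq y$. □

### 5.4 Conclusion of the Proof of Theorem 1

The colourings give no useful bound on $\lambda$. The bound comes from the definable function

$$b(z,\delta)=\sup\{\lambda\in(0,1]:\ z\sqsubseteq z\text{ with parameters }\delta,\lambda\}.$$

It is positive by Lemma 2, and nondecreasing in $\delta$. By (F2), there are $q\ge1$ and constants $c(z)>0$ such that

$$b(z,\delta)\ge c(z)\delta^q\qquad(0<\delta\le1). \tag{5}$$

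Given $\beta$, define $\delta$ by $\beta^{1/k}=c(z)\delta^q/2$. If $\delta\le1$, then $z\sqsubseteq z$ with $\lambda=\beta^{1/k}$, and Lemma 1 gives $V^*(z)-V^\beta(z)\le K\delta$. If $\delta>1$, this difference is trivially at most $\delta$. This proves (2) with $p=kq$.

It remains to bound $q$ in the two special cases. Each layer of Definition 3 adds $O(1)$ quantifiers. Each substitution of $g$, $f$ or $\varphi$ adds $O(m)$ more. The total is $O(mH)$. By (F3), the condition $z\sqsubseteq z$ is described by polynomials in $(z,\delta,\lambda)$ of degree at most $D'=D^{2^{O(mH)}}$. For piecewise affine problems, $D'=1$.

Fix $z$, and discard the polynomials that become identically zero. Whenever $b(z,\delta)<1$, one of the remaining polynomials $P$ vanishes at $(\delta,b(z,\delta))$, since otherwise the truth of the condition would be constant near that point. Write

$$P(\delta,\lambda)=\lambda^j\big(P_0(\delta)+\lambda P_1(\delta,\lambda)\big),\qquad P_0\not\equiv0.$$

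Since $b>0$, we get $|P_0(\delta)|\le b(z,\delta)\max_{[0,1]^2}|P_1|$. For small $\delta$, the left side is at least a positive constant times $\delta^{D'}$. There are finitely many polynomials $P$, so (5) holds with $q=D'$. □

## 6 From Quantile Values to PUCT

We use an induction over layers, as in [2] and in the analysis of polynomial bonuses in [20]. Comparing with $V^\beta$ makes all constants uniform over nodes.

Generate in advance an infinite sequence of independent children for each non-leaf node. The whole sequence $(\hat V_\ell(v))_{\ell\ge1}$ is then a function of the subtree of $v$. The *height* of a node is its distance to the leaves, so the root has height $2H$. Put

$$\gamma_j=\tfrac s3(1-6s)^j.$$

**Definition 4 (Induction property $\mathcal P_j$).** For every node $v$ of height $j$, with $\beta=n^{-\gamma_j}$,

$$V^\beta(v)-C_j\beta\le\hat V_n(v)\le V^*(v)+C_j\beta\quad\text{e.s. in }n,$$

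where all constants depend only on $H$.

Assume $\mathcal P_j$, and fix a node $v$ of height $j+1$. It suffices to treat $n$ large in terms of $H$. Put $\beta=n^{-\gamma_{j+1}}$, so that $\beta\ge n^{-s/3}$. After $n$ visits, $v$ has $N=\lfloor n^s\rfloor$ children, with visit counts $n(i)$, and

$$\hat V_n(v)=\sum_{i\le N}\frac{n(i)}n\,\hat V_{n(i)}(i).$$

If $\ell\ge n^{1-6s}$, then $\ell^{-\gamma_j}\le\beta$. Apply $\mathcal P_j$ conditionally on the label of each child, and take a union bound. Exponentially surely,

$$V^\beta(i)-C_j\beta\le\hat V_\ell(i)\le V^*(i)+C_j\beta\qquad\text{for all }i\le N,\ \ n^{1-6s}\le\ell\le n. \tag{6}$$

Call a child *heavy* if $n(i)\ge n^{1-2s}+1$. The other children have total weight $\sum n(i)/n\le2n^{-s}$.

### 6.1 Random Nodes

**Lemma 3.** *If nodes of height $j+1$ are random nodes, then $\mathcal P_j$ implies $\mathcal P_{j+1}$.*

*Proof.* A child with $n(i)\ge2$ was last selected at some time $t\le n$, as a least visited child among $N'=\lfloor t^s\rfloor\le N$ children. Therefore

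$$n(i)-1\le\frac t{N'}\le\frac{(N'+1)^{1/s}}{N'}\le\frac{(N+1)^{1/s}}N\le\frac nN\Big(1+\frac1N\Big)^{1/s}.$$

Every weight $n(i)/n$ is thus at most $(1+O(n^{-s}))/N$. The weights sum to one, so $\sum_i|n(i)/n-1/N|=O(n^{-s})$. Applying (6) to the heavy children gives

$$\frac1N\sum_iV^\beta(i)-O(\beta)\le\hat V_n(v)\le\frac1N\sum_iV^*(i)+O(\beta).$$

The two averages consist of independent variables in $[0,1]$, with means $V^\beta(v)$ and $V^*(v)$ respectively. By Hoeffding's inequality, each deviates from its mean by more than $n^{-s/3}$ with probability at most $2\exp(-2Nn^{-2s/3})$. □

### 6.2 Decision Nodes

**Lemma 4.** *If nodes of height $j+1$ are decision nodes, then $\mathcal P_j$ implies $\mathcal P_{j+1}$. In addition, the most visited child $i$ of $v$ satisfies $V^*(i)\ge V^\beta(v)-O(\beta)$ e.s. in $n$.*

*Proof.* **Upper bound.** Almost surely, every child satisfies $V^*(i)\le V^*(v)$. Apply (6) to the heavy children.

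**Lower bound.** By Definition 1, each child independently satisfies $V^\beta(i)\ge V^\beta(v)$ with probability at least $\beta\ge n^{-s/3}$. Exponentially surely, one of the first $\lfloor n^{s/2}\rfloor$ children does. Call it $i_0$. It has been created by time $\lceil\sqrt n\rceil<n^{1-s}$.

At every time $t\in[n^{1-s},n]$, the score of $i_0$ is at least $V^\beta(v)-C_j\beta$. If its count is at least $n^{1-6s}$, this follows from (6). Otherwise its bonus is at least $1$, because $(1-s)(1-4s)\ge1-6s$.

Let $i$ be a heavy child whose last visit occurs at a time in $[n^{1-s},n]$. It had the largest score at that time, and its bonus was at most $\sqrt{n^{1-4s}/n^{1-2s}}=n^{-s}$. Hence

$$\hat V_{n(i)-1}(i)\ge V^\beta(v)-C_j\beta-n^{-s}. \tag{7}$$

Its last reward changes this average by at most $1/n(i)\le n^{-s}$. Children last visited before time $n^{1-s}$ have total weight at most $n^{-s}$. Summing over the children gives $\hat V_n(v)\ge V^\beta(v)-O(\beta)$.

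**Recommendation.** The most visited child has at least $n^{1-s}$ visits, so (7) applies to it. Combine (7) with the upper bound in (6). □

### 6.3 Base Step and Conclusion of the Proof of Theorem 2

At a leaf, $\hat V_n$, $V^\beta$ and $V^*$ all equal the reward, so $\mathcal P_0$ holds. Lemmas 3 and 4 give $\mathcal P_{2H}$ and the bound on the recommendation. Finally,

$$\gamma_{2H}\ge\tfrac s3(1-12sH)=\frac1{144H},$$

and all the inequalities remain true when $\beta$ is increased. □

## 7 From Feasible Sets to Samplers

With discontinuous data, the best actions may form a null subset of $A(z)$, and the values that single them out need not be definable. We use imitation to find definable subsets on which to sample.

*Proof of Theorem 3.* Define a relation $\preceq_\delta$ by the leaf and noise clauses of Definition 3, together with the following clause at decision nodes:

$$z\preceq_\delta z'\iff\forall a\in A(z)\ \ \exists a'\in A(z'):\ (z,a)\preceq_\delta(z',a').$$

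It is definable jointly with $\delta$, and is preserved when $\delta$ increases. The argument of Lemma 1, whose decision step is now immediate, gives a constant $K$ such that $x\preceq_\delta y$ implies $W(x)\le W(y)+K\delta$.

For each $\delta$, colour positions as in Lemma 2, except that a decision node $z$ records all the colours of the nodes $(z,a)$, $a\in A(z)$. By (4) and backward induction, any two positions of the same colour are related by $\preceq_\delta$. Thus the definable set

$$S(z,a,\delta)=\{a'\in A(z):\ (z,a)\preceq_\delta(z,a')\}$$

contains every action at $z$ with the same colour as $a$. We construct a sampler that gives positive probability to all these sets.

Put $A_0(z)=A(z)$, and

$$A_{j+1}(z)=\{a\in A_j(z):\ \dim(S(z,a,\delta)\cap A_j(z))<\dim A_j(z)\text{ for some }\delta\}.$$

Dimension is definable in families [11], so these families are definable.

Each point of $A_{j+1}(z)$ lies in a colour class, for some $\delta\in\{1,\frac12,\frac13,\dots\}$, whose intersection with $A_j(z)$ has dimension less than $\dim A_j(z)$. There are countably many such classes. A definable set cannot be covered by countably many definable sets of smaller dimension. Hence $\dim A_{j+1}(z)<\dim A_j(z)$ whenever $A_j(z)$ is nonempty. If actions lie in $\mathbb R^m$, then $A_{m+1}(z)$ is empty.

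By cell decomposition [11], each set $\{(z,a):a\in A_j(z)\}$, $j\le m$, is a finite union of cells. The nonempty fibres of a cell are points, or images of an open unit cube under homeomorphisms definable uniformly in $z$. At $z$, the sampler chooses uniformly one of the cells with nonempty fibre, and returns the image of a uniform point of the corresponding cube. This sampler is definable, with a seed of length $m+1$.

Given $a\in A(z)$, choose $j$ with $a\in A_j(z)\setminus A_{j+1}(z)$. For every $\delta$, the set $S(z,a,\delta)\cap A_j(z)$ has the dimension of $A_j(z)$. It therefore has nonempty interior in one of the fibres, and so has positive probability. It follows that

$$\operatorname*{ess\,sup}_uW(z,g(z,u))\ge W(z,a)-K\delta.$$

Let $\delta\to0$ and take the supremum over $a$. The essential supremum equals $W(z)$, and backward induction gives $V^*=W$. □

## 8 Examples and Lower Bounds

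In this section all seeds are uniform.

### 8.1 The Uniform Hypothesis Fails for a Single Plant

A first transition draws a demand $x\in(0,1)$. A plant has minimal output $1/2$. The sampler proposes the output $u$ if $1/2<u<x$, and leaves the plant off otherwise. The reward is $1$ if the plant runs and $0$ if it does not.

For $x>1/2$ and $\Delta<1$, a sampled action is $\Delta$-optimal with probability $x-1/2$. No constants $\theta,p$ satisfy (1), even after removing a null set of states. The problem is piecewise affine, so Corollary 1 applies.

### 8.2 Bellman Values Need Not Be Tame

The first action is $t\in(0,1)$, and the transition draws $y\in(0,1)$. The second action is to accept or decline, each sampled with probability $1/2$. The last transition draws $\sigma\in(0,1)$. Declining pays $1/2$, and accepting pays

$$\tfrac12\Big(1-y+t\,\frac y\sigma\,\mathbf 1_{\{\sigma>y\}}\Big)\in[0,1].$$

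The problem is semialgebraic, but

$$V^*(z_0,t)=\frac12+\frac12\int_0^1y\,\big(t\ln(1/y)-1\big)_+\,dy=\frac12+\frac t8\,e^{-2/t}.$$

No polynomially bounded structure defines this function. So Theorem 1 cannot be obtained by applying a classical Łojasiewicz inequality to $V^*$.

### 8.3 Proof of Theorem 4

**Doubly exponential exponents.** We adapt the construction of Davenport and Heintz [9], with a coin in place of the universal quantifier.

The first action is a pair $(x,y)\in(0,1)^2$, and it leads to the state $(x,v,w)=(x,x,y)$. In each of the remaining $H-1$ steps, the action is a number $t\in(0,1)$, and a fair coin replaces $(v,w)$ by $(v,t)$ or by $(t,w)$. The reward is $(1-x)\mathbf 1_{\{w<v^2\}}$.

Let $q_j=2^{2^j}$, so that $q_j=q_{j-1}^2$. Let $U_j(v,w)$ be the optimal probability of passing the final test with $j$ steps left. We claim that

$$U_j(v,w)=1\ \text{ if }w<v^{q_j},\qquad U_j(v,w)\le1-2^{-j}\ \text{ otherwise}.$$

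This is clear for $j=0$. If $w<v^{q_j}$, the interval $w^{1/q_{j-1}}<t<v^{q_{j-1}}$ is nonempty. For $t$ in this interval, both successors have $U_{j-1}=1$. If $w\ge v^{q_j}$, then for every $t$ at least one successor violates its inequality. Hence $U_j\le\frac12+\frac12(1-2^{1-j})$, which proves the claim.

It follows that $V^*(z_0)=1$. Put $q=q_{H-1}$. If $\Delta<2^{1-H}$, a $\Delta$-optimal root action must satisfy $x\le\Delta$ and $y<x^q$. This has probability at most $\Delta^q$. Take $\Delta=(2n)^{-1/q}$ with $n$ large, and apply a union bound to the $n$ samples.

**Structures that are not polynomially bounded.** By (F4), the reward $1-1/\ln(e/x)$ of an action $x\in(0,1)$ is definable. With probability at least $1/2$, all $n$ samples satisfy $x\ge1/(2n)$. The loss is then at least $1/\ln(2en)$.

**Infinite horizon.** The only choice is the first action $x\in(0,1)$. The state then evolves by $(x,y)\mapsto(x,y^2)$, with $y_t=2^{-2^t}$ at time $t\ge1$. The return is $\sum_{t\ge1}2^{-t}\mathbf 1_{\{x<y_t\}}$, whose essential supremum is $1$. With probability at least $1/2$, all samples again satisfy $x\ge1/(2n)$. Every term with $2^t\ge\log_2(2n)$ is then lost, and the loss is at least $1/\log_2(2n)$. □

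## 9 Conclusion

For tame problems of finite horizon, the regularity needed by progressive widening follows from the form of the simulator and the sampler. It can be checked by inspecting the operations they use. One tuning of PUCT per horizon converges at a polynomial rate on all these problems, including discontinuous, mixed-integer and history-dependent ones.

The results have three limitations. The constants $C(z)$ are not estimated and can be very large. The sampler of Theorem 3 is built from a description of the problem, and we make no claim that it is efficient. Finally, as in [2], the guarantee for PUCT concerns the estimate and the recommendation at the root, rather than the policy obtained by replanning at each step.

Two questions remain open. Which nonlinear models share with piecewise affine ones an exponent $p$ independent of the horizon? And are the Bellman values of every semialgebraic problem definable in some o-minimal structure? By Section 8.2 and (F4), such a structure would in general have to contain the exponential function.
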